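\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}
\begin{frontmatter}
\title{Guaranteed Accuracy and Optimal Basis Size for Low-rank ADI with Shared Linear Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The unified alternating direction implicit (UADI) framework of Zulfiqar, Huang, Song, and Gao obtains the ADI iterates of seventeen Lyapunov, Sylvester, and Riccati equations from two shifted solves per iteration. Its extraction theorems assume that the iterates exist, and they do not say how many shared solves make all of them accurate. This paper removes the assumption and determines that number.

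Suppose that $k$ arbitrary stable shifts solve a Lyapunov equation with $m$ inputs to relative error $\eps$. We prove that $\ell$ sweeps through these shifts solve every Hermitian Riccati equation with the same dynamics and a coercive cost to error $O(\eps+q^{2\ell})$. Here $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $\kappa$ is the condition number of the cost. The constants are explicit and involve neither the state dimension nor the closed-loop spectrum. A corresponding bound holds for nonsymmetric equations. We also prove a matching lower bound. For fixed conditioning, the smallest common basis that represents $J$ Hermitian solutions to error $O(\eps)$ has, in the worst case,
\[
km\Big(\min\Big\{J,\ \frac{\log(1/\eps)}{2\log(1/q)}\Big\}+O(1)\Big)
\]
vectors. Repeating the Lyapunov shifts is therefore worst-case optimal for large families of equations, including the leading constant, among all methods that use a common basis.
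\end{abstract}
\end{frontmatter}

\section{Problem Setting}
For $\nu=1,2$, consider the systems
\begin{equation}\label{sys}
\dot x_\nu=A_\nu x_\nu+B_\nu u_\nu,\qquad y_\nu=C_\nu x_\nu,\qquad H_\nu(s)=C_\nu(sI-A_\nu)^{-1}B_\nu,
\end{equation}
with Hurwitz $A_\nu\in\C^{n_\nu\times n_\nu}$, $B_\nu\in\C^{n_\nu\times m}$, and $C_\nu\in\C^{p_\nu\times n_\nu}$. An invertible mass matrix $E$ is accommodated by reading $(A,B)$ as $(E^{-1}A,E^{-1}B)$. This is needed only in the analysis, since it leaves the ADI factors unchanged. The Gramians solve
\[
A_\nu P_\nu+P_\nu A_\nu^*+B_\nu B_\nu^*=0,\qquad A_\nu^*Q_\nu+Q_\nu A_\nu+C_\nu^*C_\nu=0 .
\]
Given a weight $\Omega=\begin{bsmallmatrix}\Omega_{11}&\Omega_{12}\\ \Omega_{21}&\Omega_{22}\end{bsmallmatrix}\in\C^{(p_2+m)\times(p_1+m)}$, we study the equation
\begin{equation}\label{are}
A_1X+XA_2^*+(B_1-XC_2^*\Omega_{12})\Omega_{22}^{-1}(B_2^*-\Omega_{21}C_1X)-XC_2^*\Omega_{11}C_1X=0 .
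\end{equation}
A solution is \emph{stabilizing} if
\[
A_X=A_2^*-C_2^*\Omega_{11}C_1X-C_2^*\Omega_{12}\Omega_{22}^{-1}(B_2^*-\Omega_{21}C_1X)
\]
is Hurwitz. The equation is \emph{Hermitian} if the two systems coincide and $\Omega=\Omega^*$; the index $\nu$ is then dropped. A family of equations arises by fixing $(A_\nu,B_\nu)$ and varying $C_\nu$ and $\Omega$.

Let the systems start from rest at $t=-\infty$, with inputs in $L^2=L^2(-\infty,0;\C^m)$. Define the reachability maps $\Phi_\nu u_\nu=x_\nu(0)$, so that $P_\nu=\Phi_\nu\Phi_\nu^*$. Define the cost operator $\cT$ on $L^2$ by
\begin{equation}\label{cost}
\langle\cT u_1,u_2\rangle=\int_{-\infty}^0\begin{bmatrix}y_2\\u_2\end{bmatrix}^*\Omega\begin{bmatrix}y_1\\u_1\end{bmatrix}dt .
\end{equation}

\begin{assumption}\label{ass}
There are numbers $0<\lambda\le\Lambda$ such that $\|\cT\|\le\Lambda$ and $\re\langle\cT u,u\rangle\ge\lambda\|u\|^2$ for all $u\in L^2$.
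\end{assumption}

This assumption is in force throughout. It places no condition on the field of values of $A_\nu$, and it allows an indefinite quadratic term.

Table \ref{tab:eq} lists the controllability-type equations of \cite{uadi}, with $G=H+D$. The observability-type equations are the same equations for the adjoint system. The Lyapunov equations with an indefinite constant term are treated in Remark \ref{rem:all}. The entries $\lambda,\Lambda$ follow from two facts. A stable causal system has gain at most its $\mathcal H_\infty$ norm on $L^2$. When $\Omega_{11}=0$, one can extend the input by zero and apply Parseval's identity to \eqref{cost}. In every row, $\lambda>0$ as soon as $\Omega_{22}>0$ and a stabilizing solution exists; see the end of Appendix A.

\begin{table}[!h]
\centering\renewcommand{\arraystretch}{1.5}
\caption{Instances of \eqref{are}. In the last row, the output matrix in \eqref{are} is $B^*Q+D^*C$.}\label{tab:eq}
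\begin{tabular}{|l|c|c|c|}\hline
Equation&$\Omega$&$\lambda$&$\Lambda$\\\hline
Lyapunov, Sylvester&$\blkdiag(0,I)$&$1$&$1$\\
Minimum phase&$\begin{bsmallmatrix}I&D\\D^*&D^*D\end{bsmallmatrix}$&$\|G^{-1}\|_\infty^{-2}$&$\|G\|_\infty^2$\\
LQG ($c=1$), $\mathcal H_\infty$ ($c=1-\gamma^{-2}$)&$\blkdiag(cI,I)$&$\min\{1,1+c\|H\|_\infty^2\}$&$\max\{1,1+c\|H\|_\infty^2\}$\\
Positive real&$\begin{bsmallmatrix}0&I\\I&D+D^*\end{bsmallmatrix}$&$\inf_{\iu\mathbb R}\lambda_{\min}(G+G^*)$&$\sup_{\iu\mathbb R}\lambda_{\max}(G+G^*)$\\
Bounded real&$\begin{bsmallmatrix}-I&-D\\-D^*&I-D^*D\end{bsmallmatrix}$&$1-\|G\|_\infty^2$&$1$\\
Spectral factor&$\begin{bsmallmatrix}0&I\\I&D^*D\end{bsmallmatrix}$&$\inf_{\iu\mathbb R}\sigma_{\min}(G)^2$&$\|G\|_\infty^2$\\\hline
\end{tabular}
\end{table}

The bounds below are stated in terms of
\begin{gather}
\kappa=\frac\Lambda\lambda,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\\
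\chi=\frac1\lambda\max\Big\{\|\Omega_{11}H_1+\Omega_{12}\|_\infty\sqrt{\|P_2\|\|Q_2\|},\ \|\Omega_{11}^*H_2+\Omega_{21}^*\|_\infty\sqrt{\|P_1\|\|Q_1\|}\Big\}.
\end{gather}

Equations that share solves must also share shifts. Good shifts for a Lyapunov equation depend on the open-loop poles, whereas good shifts for a Riccati equation depend on its own closed-loop poles. Extracting an iterate cheaply therefore does not show that the iterate is useful. This paper asks how much accuracy the other equations inherit from the Lyapunov equation, and how large a shared basis must be for all of them to be accurate.

\section{Literature Review}
This section recalls the two ADI iterations that are used later and describes the closest earlier results. Table \ref{tab:not} collects the notation.
\begin{table}[!h]
\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{|c|l|}\hline
Symbol&Meaning\\\hline
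$Z^*$, $\Ran(Z)$&Adjoint and range of $Z$\\
$\|\cdot\|$&Euclidean or $L^2$ norm, and the induced operator norm\\
$\|\cdot\|_\infty$&$\mathcal H_\infty$ norm\\
$\|w\|_T$&$(w^*Tw)^{1/2}$ for $T>0$\\
$\C_-$&Open left half-plane, which contains all shifts\\\hline
\end{tabular}
\end{table}

\subsection{Cholesky Factor ADI (CF-ADI)}\label{sec:cf}
Let $(A,B)$ be one of the pairs in \eqref{sys}, and let $\alpha_1,\dots,\alpha_N\in\C_-$, with repetitions allowed. Put $g_i=\sqrt{-2\re\alpha_i}$ and $B_{\perp,0}=B$. CF-ADI computes
\[
(A+\alpha_iI)v_i=B_{\perp,i-1},\qquad B_{\perp,i}=B_{\perp,i-1}+g_i^2v_i,\qquad V=[\,g_1v_1,\dots,g_Nv_N\,].
\]
Let $L_0=-[g_1,\dots,g_N]$. Let $S_0$ be upper triangular with $(S_0)_{ii}=-\alpha_i$ and $(S_0)_{ji}=g_jg_i$ for $j<i$. With $S=S_0\otimes I_m$ and $L=L_0\otimes I_m$, the recursion reads
\begin{equation}\label{sylv}
AV-VS+BL=0,\qquad S+S^*=L^*L;
\end{equation}
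see \cite{wolf}.

Consider the inputs $(\iota\xi)(t)=Le^{St}\xi$ for $t\le0$. The second identity in \eqref{sylv} gives $\int_{-\infty}^0e^{S^*t}L^*Le^{St}dt=I$, so $\iota:\C^{Nm}\to L^2$ is an isometry. Its range is contained in, and by dimension equal to,
\[
\cK=\Big\{u:\ \prod_{i=1}^N\Big(\frac d{dt}+\alpha_i\Big)u=0\Big\}.
\]
By the first identity, the state driven by $\iota\xi$ is $Ve^{St}\xi$. Hence $V=\Phi\iota$, as in \cite{orw}, and
\begin{equation}\label{lyaperr}
0\le P-VV^*=\Phi(I-\iota\iota^*)\Phi^*=r(A)Pr(A)^*,\qquad r(s)=\prod_{i=1}^N\frac{s-\overline\alpha_i}{s+\alpha_i}.
\end{equation}
The last equality is the classical ADI error formula. The columns of $\iota$ form a Takenaka--Malmquist system. Appending shifts appends columns to $\iota$ and $V$ without altering the old ones.

\subsection{ADI for Riccati Equations (RADI)}
In the Hermitian case, choose a square matrix $R$ with $RR^*=\Omega_{22}^{-1}$ and put
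\[
A_0=A-B\Omega_{22}^{-1}\Omega_{21}C,\qquad B_0=BR,\qquad F_0=C^*(\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21})C .
\]
Then \eqref{are} becomes $A_0X+XA_0^*+B_0B_0^*-XF_0X=0$. RADI \cite{radi}, in the form used in \cite{uadi}, computes $X_i^{\rm radi}=\sum_{j\le i}\hat v_j\hat p_j\hat v_j^*$ from
\begin{equation}\label{radi}
(A_0-X_{i-1}^{\rm radi}F_0+\alpha_iI)\hat v_i=B_0+\sum_{j<i}\hat v_j\hat p_j,\qquad \hat p_i=g_i^2(I+\hat v_i^*F_0\hat v_i)^{-1}.
\end{equation}

\subsection{Existing Results on Shared Solves and Convergence}
The central results of \cite{uadi}, Theorems 3.4 and 3.7--3.9, express the Sylvester and Riccati ADI factors as $V$ times a small matrix. They presuppose that the recursions are well defined, and Theorem 3.8 also assumes that the small matrix is invertible. Zulfiqar has since treated general-form Hermitian equations \cite{gradi} and nonsymmetric equations \cite{nradi}. The theorems there again assume well-defined recursions and provide algebraic identities.

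Massoudi, Opmeer, and Reis \cite{mor16,mor17} identified the ADI iterates for the standard, positive-real, and bounded-real equations with the optimal costs of control problems projected onto $\cK$. They proved monotonicity, and convergence under a non-Blaschke condition on the shifts. Their viewpoint is the starting point of this paper. For the standard equation, Bertram and Fa\ss bender \cite{bf} proved existence and uniqueness of the iterate and characterized it by a small Lyapunov equation.

The analyses and shift strategies in \cite{lin,radi} work with the Hamiltonian matrix of one given equation. Common bases for parametric Riccati equations are constructed greedily in \cite{sh}. We know of no earlier bound on the Riccati ADI error in terms of the Lyapunov ADI error, nor of a sharp bound on the size of a shared basis.

\section{Main Work}
This section first puts the extraction in a form that cannot break down. It then shows that the small matrix in this form is nearly block tridiagonal, which leads to the main error bound. Finally, it proves that the resulting basis size cannot be improved.

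\subsection{Extraction without Breakdown}
Let $V_1$ and $V_2$ be the CF-ADI factors of the two systems for the same $N$ shifts. They cost two shifted solves per iteration, or one in the Hermitian case. Let $T_N$ be the unique solution of
\begin{equation}\label{small}
S^*T_N+T_NS=\begin{bmatrix}C_2V_2\\L\end{bmatrix}^*\Omega\begin{bmatrix}C_1V_1\\L\end{bmatrix}.
\end{equation}

\begin{theorem}\label{th:ext}
For any shifts in $\C_-$, the following hold:
\begin{enumerate}
\item $\Omega_{22}$ is invertible, and $X=\Phi_1\cT^{-1}\Phi_2^*$ is the unique stabilizing solution of \eqref{are}.
\item $T_N=\iota^*\cT\iota$. Hence $\|T_N\|\le\Lambda$ and $\|T_N^{-1}\|\le1/\lambda$, and
\begin{equation}\label{XN}
X_N=V_1T_N^{-1}V_2^*
\end{equation}
is defined and does not depend on the order of the shifts.
\item In the Hermitian case, if the first $N$ steps of \eqref{radi} are defined, then $[\hat v_1,\dots,\hat v_N]=V\Theta$ for an invertible $\Theta$, and $X_N^{\rm radi}=X_N$.
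\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Thus $X_N$ is the UADI iterate whenever the latter exists. It also exists when \eqref{radi} fails, which can happen even for the LQG equation (Section \ref{ex:break}). Theorem \ref{th:ext} is preparatory. Its first part is classical in the Hermitian case \cite{iow}, and the rest adapts the ideas of \cite{mor16,mor17,bf,uadi} to the class \eqref{are}.

\subsection{Accuracy of the Shared Iterates}
Call a finite list of shifts an \emph{$\eps$-sweep} if CF-ADI, run with this list alone, gives
\[
\|P_\nu-V_\nu V_\nu^*\|\le\eps\|P_\nu\|,\qquad\nu=1,2 .
\]
The definition involves neither $C_\nu$ nor $\Omega$, and it does not matter how the shifts were generated. By \eqref{lyaperr}, a list that contains an $\eps$-sweep is itself an $\eps$-sweep. In particular, lists found separately for the two systems can be merged.

The matrix $T_N$ is in general dense. The key observation is that one sweep almost decouples everything before it from everything after it.

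\begin{proposition}\label{prop:corner}
Split the shifts into three consecutive lists $a,b,c$, and partition $T_N$ accordingly. If $b$ is an $\eps$-sweep, then, whatever the lists $a$ and $c$ are,
\[
\max\big\{\|(T_N)_{ac}\|,\ \|(T_N)_{ca}\|\big\}\le\lambda\chi\sqrt\eps .
\]
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}[Main theorem]\label{th:main}
Let the $N$ shifts consist of $\ell\ge1$ lists, equal or different, each of which is an $\eps$-sweep. The following hold simultaneously for all $C_\nu$ and $\Omega$ that satisfy Assumption \ref{ass}:
\begin{enumerate}
\item If \eqref{are} is Hermitian, then $X_N\le X$ and
\begin{equation}\label{mainbound}
\|X-X_N\|\le\frac{\|P\|}\lambda\Big(2q^\ell+(1+2\sqrt\kappa\,\chi)\sqrt\eps\Big)^2 .
\end{equation}
\item In general,
\begin{equation}\label{genbound}
\|X-X_N\|\le\frac{2\sqrt{\|P_1\|\|P_2\|}}\lambda\Big((1-\kappa^{-2})^{\ell/2}+(1+2\chi)\sqrt\eps\Big)^2 .
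\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

For $\kappa>1$ and $0<\eps<1$, put
\begin{equation}\label{lstar}
\ell_*=\frac{\log(1/\eps)}{2\log(1/q)}\le\frac{\sqrt\kappa}4\log\frac1\eps .
\end{equation}
After $\lceil\ell_*\rceil$ sweeps we have $q^\ell\le\sqrt\eps$. Every Hermitian equation with condition number at most $\kappa$ then satisfies
\begin{equation}\label{full}
\|X-X_N\|\le(3+2\sqrt\kappa\,\chi)^2\,\eps\,\frac{\|P\|}\lambda .
\end{equation}
This bound is linear in the Lyapunov error. Moreover, one list can be used for all sweeps, so no new shifted matrix has to be factorized. Algorithm \ref{alg} summarizes the procedure.

\begin{algorithm}[!h]
\DontPrintSemicolon
\caption{Shared solves with repeated sweeps (Hermitian case)}\label{alg}
\KwIn{$A$, $B$; any number of pairs $(C,\Omega)$ with $\Lambda/\lambda\le\kappa$; tolerance $\eps$.}
\KwOut{A common factor $V$ and, for each equation, $X_N=VT_N^{-1}V^*$ satisfying \eqref{full}.}
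Run CF-ADI with any shift strategy until the shifts form an $\eps$-sweep.\;
Continue CF-ADI through the same shifts $\lceil\ell_*\rceil-1$ more times, reusing the factorizations.\;
For each pair $(C,\Omega)$, solve the small equation \eqref{small} for $T_N$.\;
\end{algorithm}

\begin{remark}\label{rem:all}
Three observations complete the treatment of the seventeen equations of \cite{uadi}.
\begin{enumerate}
\item For the Sylvester equation, $\cT=I$ and $X-X_N=\Phi_1(I-\iota\iota^*)\Phi_2^*$. One common sweep gives error at most $\eps\sqrt{\|P_1\|\|P_2\|}$. This is the only one of the seventeen equations for which the two CF-ADI runs must use the same shifts.
\item For the constant term $BWB^*$, with any $W\in\C^{m\times m}$, the iterate is $V(I\otimes W)V^*$. Multiplication by $W$ commutes with $\iota\iota^*$. The error is thus $\Phi(I-\iota\iota^*)W(I-\iota\iota^*)\Phi^*$, which has norm at most $\eps\|W\|\|P\|$.
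\item In the spectral factor equation, UADI replaces $Q$ by its ADI approximation. If this has relative error at most $\eps$, then $\cT$ changes by at most $\tau=2\eps\|Q\|\|B\|\,\|(sI-A)^{-1}B\|_\infty$. For $\tau\le\lambda/2$, Assumption \ref{ass} persists, and \eqref{XN} changes by at most $2\tau\|P\|/\lambda^2$.
\end{enumerate}
Consequently, let $\eps$ be small enough for the third item, and let $\kappa$ bound the condition numbers of all the equations. If an $\eps$-sweep has $k$ shifts, then $2k\lceil\ell_*\rceil$ shifted solves with at most $2k$ distinct matrices give all seventeen solutions to error $O(\eps)$.
\end{remark}

\subsection{Geometric Convergence for Contractive Sweeps}
An $\eps$-sweep only has to damp the well-controllable directions. If each sweep contracts all directions, a modest contraction suffices and the term $\sqrt\eps$ disappears.

\begin{theorem}\label{th:geo}
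Let \eqref{are} be Hermitian. Let the shifts consist of $\ell\ge1$ lists, and suppose that the rational function $r$ of each list satisfies $\|r(A)\|\le\rho$. Then the following hold:
\begin{enumerate}
\item If $0<\theta<1$, $\theta\ge4\rho$, and
\[
\mu=\frac{(1+\theta)^2-(\kappa+32\chi\rho/\theta)(1-\theta)^2}{4\theta}>0,
\]
then
\[
\|X-X_N\|\le\frac{16\kappa}{15\mu^2}\,\theta^{2\ell}\,\frac{\|P\|}\lambda .
\]
Every $\theta\in(q,1)$ is admissible once $\rho$ is small enough.
\item If $\rho\le1/8$ and $64\chi\rho\le\kappa$, then
\[
\|X-X_N\|\le2\kappa\Big(\frac{3\sqrt\kappa-1}{3\sqrt\kappa+1}\Big)^{2\ell}\frac{\|P\|}\lambda .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

In the second case, $\lceil\frac34\sqrt\kappa\log(2\kappa/\tau)\rceil$ passes through one fixed list give error at most $\tau\|P\|/\lambda$, for any $\tau\in(0,1)$. The number of factorizations is then independent of the target accuracy.

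\subsection{Optimal Size of a Shared Basis}
One might hope to avoid the factor $\ell_*$ in Algorithm \ref{alg} by using closed-loop shifts, tangential directions, a different projection, or compression of the basis. The next theorem shows that none of these reduces the leading term in the worst case.

Fix $m$, a list of $k$ shifts, and constants
\[
\kappa>1,\qquad\chi_0\ge\frac{\kappa-1}4,\qquad K\ge(3+2\sqrt\kappa\,\chi_0)^2 .
\]
An \emph{instance} consists of a stable pair $(A,B)$ with $m$ inputs, for which the list is an $\eps$-sweep, and $J$ Hermitian equations for this pair with $\Lambda_j/\lambda_j\le\kappa$ and $\chi_j\le\chi_0$. Denote their stabilizing solutions by $X^{(j)}$. A subspace $\mathcal V$ \emph{serves} the instance if there are matrices $\tilde X^{(j)}$ with
\[
\Ran(\tilde X^{(j)})\subset\mathcal V,\qquad\|X^{(j)}-\tilde X^{(j)}\|\le K\eps\|P\|/\lambda_j\qquad\text{for all }j.
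\]
Let $d(J,\eps)$ be the least integer $d$ such that every instance is served by a subspace of dimension at most $d$. The subspace may be chosen with full knowledge of the solutions.

\begin{theorem}\label{th:opt}
Let $c_0=\log\big(K/(1-q)^2\big)/\log(1/q)$. For all $J\ge1$ and $0<\eps<1$,
\begin{equation}\label{opt}
km\min\{J,\lceil\ell_*-c_0\rceil\}\ \le\ d(J,\eps)\ \le\ km\min\{J,\lceil\ell_*\rceil\}.
\end{equation}
The lower bound holds already for positive-real equations. These can be taken real if the shifts are real and $m$ is even.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}
The constant $c_0$ does not depend on $J$, $\eps$, $k$, or $m$, so there are two regimes. For $J\le\ell_*-c_0$, we have $d(J,\eps)=Jkm$ exactly, and a shared basis can be as large as $J$ separate ones. For $J\ge\ell_*$, Algorithm \ref{alg} is within $c_0+1$ sweeps of the optimum, and further equations require no further vectors.
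\end{remark}

\section{Illustrative Examples}
The three examples in this section are evaluated in closed form. The first concerns breakdown. The other two concern the two terms of \eqref{mainbound}.

\subsection{Breakdown of the Recursive Extraction}\label{ex:break}
Take the LQG equation with
\[
A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}-12&8\end{bmatrix},\quad\alpha_1=\alpha_2=-1 .
\]
These shifts solve the Lyapunov equation exactly. The first step of \eqref{radi} gives $\hat v_1=-[\frac14,\frac12]^\top$ and $\hat p_1=1$. The second step is the inconsistent system
\[
\begin{bmatrix}1&-1\\6&-6\end{bmatrix}\hat v_2=\begin{bmatrix}-1/4\\1/2\end{bmatrix}.
\]
The well-definedness hypothesis in \cite{uadi} is therefore a real restriction. In contrast, \eqref{small} and \eqref{XN} give $T_2=\begin{bsmallmatrix}2&2\\2&6\end{bsmallmatrix}$ and $X_2=\frac1{16}\begin{bsmallmatrix}3&4\\4&6\end{bsmallmatrix}$.

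\subsection{Sharpness of the Rate}
For $0<q<1$, take the positive-real equation with $A=-1$, $B=-\sqrt2$, $C=-\sqrt2\,q$, and $D=(1-q)^2/2$. This is the case $M=k=m=1$ of Appendix E. Here $X=P=1$, $\lambda=(1-q)^2$, $\Lambda=(1+q)^2$, and the single shift $-1$ is a $0$-sweep.

After $\ell$ sweeps, $V=[1,0,\dots,0]$, and $T_\ell$ is tridiagonal with entries $-q,\,1+q^2,\,-q$. Its determinant is $(1-q^{2\ell+2})/(1-q^2)$. Cramer's rule gives
\[
X-X_\ell=\frac{(1-q^2)\,q^{2\ell}}{1-q^{2\ell+2}},
\]
so the rate $q^{2\ell}$ in \eqref{mainbound} is attained.

\subsection{Necessity of the Constant $\chi$}
Take the pair $(A,B)$ of Appendix E, with any $M\ge2$ and $\eps\in(0,1)$. Consider the positive-real equation with $C=qL_{[M]}\Delta^{-1}$ and $D=\frac12(1-q)^2I$. The computation in that appendix now gives $\cT=(1+q^2)I-q(\mathcal B^M+\mathcal B^{*M})$, and hence $X=\Delta^2$.

For $\ell\le M$ sweeps, $T_N=(1+q^2)I$. The error is therefore at least $q^2/(1+q^2)$, however small $\eps$ is and however large $M$ is. Thus no bound of the type \eqref{mainbound} can have constants that depend on $\kappa$ alone. The reason is that a weakly controllable state can be strongly observable, which is what $\chi$ measures.

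\section{Conclusion}
Shifts that solve a Lyapunov equation accurately also solve every Riccati equation with the same dynamics and a coercive cost, provided that they are repeated often enough. The extracted iterates exist for all stable shifts, and their errors obey explicit a priori bounds. For large families of Hermitian equations, the number of repetitions is worst-case optimal up to an additive constant, among all methods based on a common subspace.

The results concern exact arithmetic and stable systems. They do not cover those equations of \cite{gradi,nradi} that violate Assumption \ref{ass}, and the rate in the nonsymmetric bound \eqref{genbound} is not claimed to be sharp.

\section*{Appendix A}
This appendix proves Theorem \ref{th:ext}.

\emph{Part 1.} Define the Popov function
\[
\Psi(s)=\begin{bmatrix}H_2(s)\\I\end{bmatrix}^*\Omega\begin{bmatrix}H_1(s)\\I\end{bmatrix}.
\]
Testing Assumption \ref{ass} with $u=e^{st}u_0$, $\re s>0$, gives $\re u_0^*\Psi(s)u_0\ge\lambda\|u_0\|^2$. By continuity this also holds on the imaginary axis and at infinity. In particular, $\Omega_{22}=\Psi(\infty)$ is invertible. Consider
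\begin{equation}\label{ham}
\dot x=A_1x+B_1u,\qquad\dot\zeta+A_2^*\zeta=C_2^*(\Omega_{11}C_1x+\Omega_{12}u),\qquad B_2^*\zeta=\Omega_{21}C_1x+\Omega_{22}u .
\end{equation}
Eliminating $u$ by the last relation gives a linear differential equation for $(x,\zeta)$. Call its matrix $\cM$. Substitution shows that a graph $\{x=Y\zeta\}$ is $\cM$-invariant exactly when $Y$ solves \eqref{are}. On such a graph, $\dot\zeta=-A_Y\zeta$.

The matrix $\cM$ has no imaginary eigenvalue. Indeed, suppose that $e^{\iu\omega t}(x,\zeta,u)$ solves \eqref{ham}, with constant vectors $x,\zeta,u$. Put $x_2=(\iu\omega I-A_2)^{-1}B_2u$. Then
\[
u^*\Psi(\iu\omega)u=x_2^*(\iu\omega I+A_2^*)\zeta+u^*B_2^*\zeta=\big((A_2-\iu\omega I)x_2+B_2u\big)^*\zeta=0 .
\]
Hence $u=0$, and then $x=0$ and $\zeta=0$.

The same argument applies to the weights $(1-\tau)\Omega+\tau\blkdiag(0,I)$ for $0\le\tau\le1$, whose cost operators are $(1-\tau)\cT+\tau I$. At $\tau=1$, the matrix $\cM$ is block triangular with diagonal blocks $A_1$ and $-A_2^*$. By continuity, the spectral subspace of the original $\cM$ for the right half-plane has dimension $n_2$.

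A solution of \eqref{ham} in this subspace decays exponentially as $t\to-\infty$. For any $u_2\in L^2$ with state $x_2$,
\[
\langle\cT u,u_2\rangle=\int_{-\infty}^0\big(x_2^*(\dot\zeta+A_2^*\zeta)+u_2^*B_2^*\zeta\big)dt=\int_{-\infty}^0\frac d{dt}(x_2^*\zeta)\,dt=(\Phi_2u_2)^*\zeta(0).
\]
Thus $\cT u=\Phi_2^*\zeta(0)$. Since $\cT$ is invertible by the Lax--Milgram lemma, $x(0)=\Phi_1\cT^{-1}\Phi_2^*\zeta(0)$. The subspace is therefore contained in the graph of $X=\Phi_1\cT^{-1}\Phi_2^*$, and equals it by dimension. So $X$ is a stabilizing solution. The graph of any stabilizing solution must be this same subspace, which proves uniqueness.

\emph{Part 2.} Let $Y$ be the right-hand side of \eqref{small}. By Section \ref{sec:cf},
\[
\iota^*\cT\iota=\int_{-\infty}^0e^{S^*t}Ye^{St}dt,
\]
and this integral solves \eqref{small}. The norm bounds follow because $\iota$ is an isometry. Also, $X_N=\Phi_1\iota(\iota^*\cT\iota)^{-1}\iota^*\Phi_2^*$ depends on the shifts only through $\cK$.

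\emph{Part 3.} Put $\hat V=[\hat v_1,\dots,\hat v_N]$, $\hat P=\blkdiag(\hat p_1,\dots,\hat p_N)$, and $\hat L=-[I,\dots,I]$. Let $\hat S$ be block upper triangular with $\hat S_{ii}=-\alpha_iI$ and $\hat S_{ji}=\hat p_j(I+\hat v_j^*F_0\hat v_i)$ for $j<i$. As in \cite[Theorem 3.3]{uadi}, comparing blocks in \eqref{radi} gives
\begin{equation}\label{radisylv}
A_0\hat V-\hat V\hat S+B_0\hat L=0,\qquad\hat S^*\hat P^{-1}+\hat P^{-1}\hat S=\hat L^*\hat L+\hat V^*F_0\hat V .
\end{equation}
For $\xi\in\C^{Nm}$, set
\[
x=\hat Ve^{\hat St}\xi,\qquad u=R\hat Le^{\hat St}\xi-\Omega_{22}^{-1}\Omega_{21}Cx .
\]
The first identity in \eqref{radisylv} says that $\dot x=Ax+Bu$. Since $\prod_i(\hat S+\alpha_iI)=0$, we have $u\in\cK$. Hence $u=\iota\Theta\xi$ for a square matrix $\Theta$, and evaluating the state at $t=0$ gives $\hat V=V\Theta$.

Completing the square shows that the integrand of $\langle\cT u,u\rangle$ is $\|\hat Le^{\hat St}\xi\|^2+x^*F_0x$. By the second identity in \eqref{radisylv}, its integral is $\xi^*\hat P^{-1}\xi$. Therefore $\Theta^*T_N\Theta=\hat P^{-1}$. It follows that $\Theta$ is invertible and $\hat V\hat P\hat V^*=VT_N^{-1}V^*$.\qed

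\emph{Positivity in Table \ref{tab:eq}.} Here Assumption \ref{ass} is not presupposed. In the minimum phase row, $A_X^*=A-BD^{-1}C$, so $G^{-1}$ is stable if a stabilizing solution exists.

In the last four rows, $\cM$ is Hamiltonian, so a stabilizing solution rules out imaginary eigenvalues. Suppose that $\Psi(\iu\omega)u=0$ with $u\ne0$. Solve the first two relations of \eqref{ham} at frequency $\omega$ for $x$ and $\zeta$. The third relation then holds, and $(x,\zeta)\neq0$ because $\Omega_{22}u\ne0$. This would make $\iu\omega$ an eigenvalue. Thus $\Psi$ is nonsingular on the axis. It is Hermitian and $\Psi(\infty)=\Omega_{22}>0$, so it is uniformly positive there. In those rows this means $\lambda>0$.

\section*{Appendix B}
This appendix proves Proposition \ref{prop:corner}.

The entries of the row $\varphi(t)=L_0e^{S_0t}$ are orthonormal on $(-\infty,0)$, and $\iota\xi=(\varphi\otimes I)\xi$. Differentiation shows that this input drives system $\nu$ along the state
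\[
(\varphi(t)\otimes I)(S_0\otimes I-I\otimes A_\nu)^{-1}(I\otimes B_\nu)\xi .
\]
Its value at $t=0$ is $V_\nu\xi$, and the output is $(\varphi\otimes I)\cH_\nu\xi$, where
\begin{align}
V_\nu&=(L_0\otimes I)(S_0\otimes I-I\otimes A_\nu)^{-1}(I\otimes B_\nu),\label{Vkron}\\
\cH_\nu&=(I\otimes C_\nu)(S_0\otimes I-I\otimes A_\nu)^{-1}(I\otimes B_\nu).\label{Hkron}
\end{align}
Consequently,
\[
T_N=\cH_2^*Y+(I\otimes\Omega_{21})\cH_1+I\otimes\Omega_{22},\qquad Y=(I\otimes\Omega_{11})\cH_1+I\otimes\Omega_{12}.
\]
The matrix $Y$ represents the map $u_1\mapsto\Omega_{11}y_1+\Omega_{12}u_1$ on $\cK$ in orthonormal coordinates. Hence $\|Y\|\le\|\Omega_{11}H_1+\Omega_{12}\|_\infty$. Both $\cH_\nu$ and $Y$ are block upper triangular, so
\begin{equation}\label{Tca}
(T_N)_{ca}=\big((\cH_2)_{ac}\big)^*\,Y_{aa}.
\end{equation}

Let $(S_a,L_a)$ and $(S',L')$ be the pairs $(S_0,L_0)$ of the lists $a$ and $(b,c)$. Then
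\[
S_0=\begin{bmatrix}S_a&L_a^*L'\\0&S'\end{bmatrix}.
\]
Block inversion in \eqref{Hkron}, together with \eqref{Vkron}, gives the factorization
\[
\big[(\cH_2)_{ab},\ (\cH_2)_{ac}\big]=-W\,[V_b',\ V_c'].
\]
Here $[V_b',V_c']$ is the CF-ADI factor of $(A_2,B_2)$ for the list $(b,c)$ alone, and
\[
W=(I\otimes C_2)(S_a\otimes I-I\otimes A_2)^{-1}(L_a^*\otimes I)=\int_0^\infty(e^{-S_at}L_a^*)\otimes(C_2e^{A_2t})\,dt .
\]
Since $S_a+S_a^*=L_a^*L_a$, the entries of $e^{-S_at}L_a^*$ are orthonormal on $(0,\infty)$. Bessel's inequality gives $W^*W\le Q_2$.

By \eqref{lyaperr}, $V_c'V_c'^*\le P_2-V_b'V_b'^*$. As $V_b'$ is the factor of the $\eps$-sweep $b$, we get $\|V_c'\|^2\le\eps\|P_2\|$. Hence $\|(\cH_2)_{ac}\|\le\sqrt{\eps\|P_2\|\|Q_2\|}$, and \eqref{Tca} gives the bound for $(T_N)_{ca}$. Exchanging the systems and replacing $\Omega$ by $\Omega^*$ turns $T_N$ into $T_N^*$, which gives the other bound.\qed

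\section*{Appendix C}
This appendix proves Theorem \ref{th:main}. For an exactly banded positive definite matrix, decay of the inverse at the rate $q$ is due to Demko, Moss, and Smith \cite{dms}, who use polynomial approximation. Proposition \ref{prop:corner} controls only the corner blocks. We therefore truncate inside the Chebyshev recurrence and use its stability, an idea that goes back to Clenshaw \cite{clenshaw}.

\emph{Reduction to finite matrices.} Extend the shifts by further copies of the first sweep, to a total length $N'$. The functions $t^je^{-\alpha_1t}$, $j\ge0$, are complete in $L^2(-\infty,0)$ by the completeness of the Laguerre functions. The spaces $\cK$ thus have dense union, and C\'ea's lemma gives $X_{N'}\to X$. It suffices to bound $X_{N'}-X_N$ uniformly in $N'$.

Write $T=T_{N'}$, which has $T_N$ as its leading block. Let $\Pi_j$ be the coordinate projector onto the first $j$ sweeps, with $\Pi_j=I$ once all sweeps are included. Proposition \ref{prop:corner} gives, for $j\geq1$,
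\begin{equation}\label{corner}
\|(I-\Pi_{j+1})T\Pi_j\|\le\delta,\qquad\|(I-\Pi_{j+1})T^*\Pi_j\|\le\delta,\qquad\delta=\lambda\chi\sqrt\eps .
\end{equation}
For a unit vector $z_\nu$, put $f_\nu=V_\nu^*z_\nu$, using the extended factor. By \eqref{lyaperr},
\begin{equation}\label{fb}
\|f_\nu\|^2\le\|P_\nu\|,\qquad\|(I-\Pi_1)f_\nu\|^2\le\eps\|P_\nu\| .
\end{equation}
We may assume $\kappa>1$, because $\Lambda$ can be increased and the bounds are continuous in $\Lambda$.

\emph{Part 1.} Minimizing a quadratic function gives
\begin{equation}\label{gal}
z^*(X_{N'}-X_N)z=\min_{w\in\Ran(\Pi_\ell)}\|T^{-1}f-w\|_T^2 .
\end{equation}
In particular, $X_N\le X$. If $\delta>\lambda/2$, then $2\sqrt\kappa\,\chi\sqrt\eps>1$, and $w=0$ proves \eqref{mainbound}. Assume from now on that $\delta\le\lambda/2$.

Put $c_\pm=(\Lambda\pm\lambda)/2$ and write $T=c_+I-c_-Z$, so that $Z=Z^*$ and $\|Z\|\le1$. With $\beta=(\sqrt\Lambda+\sqrt\lambda)^2/4$,
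\[
c_+-c_-x=\beta(1-2qx+q^2),\qquad\beta(1-q^2)=\sqrt{\lambda\Lambda}.
\]
Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind. The generating function of $\mathsf T_j$ gives, for $-1\le x<c_+/c_-$,
\begin{equation}\label{gen}
\frac1{c_+-c_-x}=\sum_{j\ge0}a_j\mathsf T_j(x),\qquad a_0=\frac1{\sqrt{\lambda\Lambda}},\qquad a_j=2a_0q^j\quad(j\ge1).
\end{equation}
For $x=\cos\phi$,
\[
\sum_{j\ge\ell}a_j\mathsf T_j(x)=2a_0\re\frac{(qe^{\iu\phi})^\ell}{1-qe^{\iu\phi}},\qquad c_+-c_-x=\beta\,|1-qe^{\iu\phi}|^2 .
\]
Put $y_0=\Pi_1f$. Since $\beta\le\Lambda$, the spectral theorem yields
\begin{equation}\label{tail}
\Big\|T^{-1}y_0-\sum_{j<\ell}a_j\mathsf T_j(Z)y_0\Big\|_T\le2a_0\sqrt\beta\,q^\ell\|y_0\|\le\frac{2q^\ell}{\sqrt\lambda}\|y_0\| .
\end{equation}

The sum in \eqref{tail} need not belong to $\Ran(\Pi_\ell)$. Define instead
\[
y_1=\Pi_2Zy_0,\qquad y_{j+1}=2\Pi_{j+2}Zy_j-y_{j-1}\quad(j\ge1),\qquad w=\sum_{j<\ell}a_jy_j .
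\]
Then $y_j\in\Ran(\Pi_{j+1})$, and so $w\in\Ran(\Pi_\ell)$. By \eqref{corner}, the defects $e_j=(I-\Pi_{j+2})Zy_j$ satisfy $\|e_j\|\le h\|y_j\|$, where $h=\delta/c_-$. Solving the perturbed three-term recurrence gives, for $j\ge1$,
\[
y_j-\mathsf T_j(Z)y_0=-\mathsf U_{j-1}(Z)e_0-2\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(Z)e_i,\qquad\|\mathsf U_{i-1}(Z)\|\le i .
\]
The numbers $t_j=\mathsf T_j(1+h)$ obey $t_0=1$, $t_1=1+h$, and $t_{j+1}=2t_j-t_{j-1}+2ht_j$. Hence
\[
t_j-1=jh\,t_0+2\sum_{i=1}^{j-1}(j-i)h\,t_i .
\]
Comparing these two formulas and using $\|\mathsf T_j(Z)\|\le1$, induction on $j$ gives
\[
\|y_j-\mathsf T_j(Z)y_0\|\le(t_j-1)\|y_0\|,\qquad\|y_j\|\le t_j\|y_0\| .
\]
Since $\delta<\lambda$, the series \eqref{gen} can be evaluated at $x=1+h$ as well as at $x=1$. Therefore
\begin{equation}\label{pert}
\Big\|w-\sum_{j<\ell}a_j\mathsf T_j(Z)y_0\Big\|_T\le\sqrt\Lambda\Big(\frac1{\lambda-\delta}-\frac1\lambda\Big)\|y_0\|\le\frac{2\sqrt\kappa\,\chi\sqrt\eps}{\sqrt\lambda}\|y_0\| .
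\end{equation}
Finally, \eqref{fb} gives $\|y_0\|\le\sqrt{\|P\|}$ and $\|T^{-1}(f-y_0)\|_T\le\sqrt{\eps\|P\|/\lambda}$. Adding the last bound to \eqref{tail} and \eqref{pert}, and inserting $w$ in \eqref{gal}, proves \eqref{mainbound}.

\emph{Part 2.} Put $\Gamma=T^{-1}-\blkdiag(T_N^{-1},0)$. Then $\|\Gamma\|\le2/\lambda$, $\Gamma T\Pi_\ell=0$, and $\Pi_\ell T\Gamma=0$. For all $w_1,w_2\in\Ran(\Pi_\ell)$, it follows that
\begin{equation}\label{two}
z_1^*(X_{N'}-X_N)z_2=f_1^*\Gamma f_2=(f_1-T^*w_1)^*\,\Gamma\,(f_2-Tw_2).
\end{equation}
Let $\eta=\lambda/\Lambda^2$ and $\hat q=\sqrt{1-\kappa^{-2}}$. Assumption \ref{ass} gives $\|I-\eta T\|\le\hat q$. Define
\[
y_0=\Pi_1f_2,\qquad y_{j+1}=\Pi_{j+2}(I-\eta T)y_j,\qquad w_2=\eta\sum_{j<\ell}y_j\in\Ran(\Pi_\ell).
\]
Then $\|y_j\|\le\hat q^{\,j}\|y_0\|$. By \eqref{corner}, $(I-\eta T)y_j=y_{j+1}+e_j$ with $\|e_j\|\le\eta\delta\|y_j\|$. Summing over $j<\ell$ gives
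\[
y_0-Tw_2=y_\ell+\sum_{j<\ell}e_j .
\]
Since $1-\hat q\ge1/(2\kappa^2)$, we have $\eta\delta/(1-\hat q)\le2\chi\sqrt\eps$. With \eqref{fb}, this yields
\[
\|f_2-Tw_2\|\le\sqrt{\|P_2\|}\,\big(\hat q^{\,\ell}+(1+2\chi)\sqrt\eps\big).
\]
The same construction for $T^*$ and $f_1$ provides $w_1$. Now \eqref{two} proves \eqref{genbound}.\qed

\section*{Appendix D}
This appendix proves Theorem \ref{th:geo}. It uses exponential weights, in the manner of Combes and Thomas \cite{ct}.

Extend the shifts as in Appendix C. Partition $T$ and $f$ by sweeps, numbering the blocks from $0$. By \eqref{lyaperr}, any $j$ consecutive sweeps form a $\rho^{2j}$-sweep. With Proposition \ref{prop:corner}, this gives
\[
\|f_i\|^2\le\rho^{2i}\|P\|,\qquad\|T_{ij}\|\le\lambda\chi\rho^{|i-j|-1}\quad\text{for }|i-j|\ge2 .
\]
Write $\theta=e^{-a}$, $\Xi=\blkdiag(\theta^{-i}I)$, and $\Sigma=\blkdiag((-1)^iI)$. The Hermitian part of $\Xi T\Xi^{-1}$ has blocks $\cosh(a(i-j))\,T_{ij}$. Compare it with
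\[
T'=\cosh^2(a/2)\,T-\sinh^2(a/2)\,\Sigma T\Sigma\ \ge\ \big(\lambda\cosh^2(a/2)-\Lambda\sinh^2(a/2)\big)I .
\]
The blocks of $T'$ are $T_{ij}$ for even $i-j$, and $\cosh(a)\,T_{ij}$ for odd $i-j$. The two matrices therefore agree for $|i-j|\le1$. For $|i-j|=b\ge2$, the coefficients of $T_{ij}$ differ by at most
\[
\cosh(ab)-1=2\sinh^2(ab/2)\le2b^2\theta^{-(b-1)}\sinh^2(a/2).
\]
Here we used $\sinh(bx)\le be^{(b-1)x}\sinh x$ for $x\ge0$. Sum over the block diagonals on both sides. Since $\sum_{b\ge2}b^24^{-(b-2)}=212/27<8$ and $\rho/\theta\le1/4$, the difference of the two matrices has norm at most
\[
4\lambda\chi\sinh^2(a/2)\sum_{b\ge2}b^2(\rho/\theta)^{b-1}\le32\lambda\chi\,(\rho/\theta)\sinh^2(a/2).
\]
Now $\cosh^2(a/2)=(1+\theta)^2/(4\theta)$ and $\sinh^2(a/2)=(1-\theta)^2/(4\theta)$. Thus the Hermitian part of $\Xi T\Xi^{-1}$ is at least $\lambda\mu I$.

For $\xi=T^{-1}f$, it follows that
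\[
\|\Xi\xi\|\le\frac{\|\Xi f\|}{\lambda\mu},\qquad\|\Xi f\|^2\le\|P\|\sum_{i\ge0}(\rho/\theta)^{2i}\le\frac{16}{15}\|P\| .
\]
The choice $w=\Pi_\ell\xi$ bounds \eqref{gal} by $\Lambda\theta^{2\ell}\|\Xi\xi\|^2$. This proves the bound in part 1. The admissibility claim holds because $(1+\theta)^2>\kappa(1-\theta)^2$ for $\theta\in(q,1)$.

For part 2, take $\theta=(3\sqrt\kappa-1)/(3\sqrt\kappa+1)\ge1/2$. Then $\theta\ge4\rho$, $32\chi\rho/\theta\le\kappa$, and $9\kappa(1-\theta)^2=(1+\theta)^2$. Hence $\mu\ge7/9$ and $16/(15\mu^2)<2$.\qed

\section*{Appendix E}
This appendix proves Theorem \ref{th:opt}.

\emph{Upper bound.} The bound $km\lceil\ell_*\rceil$ follows from \eqref{full}. For the bound $Jkm$, consider one equation, and let $\cK$ belong to a single sweep. Let $\Pi$ be the orthogonal projector onto $\cT^{-1/2}\cK$, and put $\tilde X=\Phi\cT^{-1/2}\Pi\cT^{-1/2}\Phi^*$. This matrix has rank at most $km$. For a unit vector $z$,
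\[
z^*(X-\tilde X)z=\min_{u\in\cK}\|\cT^{-1/2}(\Phi^*z-u)\|^2\le\eps\|P\|/\lambda .
\]
The sum of the $J$ resulting ranges serves the instance.

\emph{The system for the lower bound.} Let $M=\min\{J,\lceil\ell_*-c_0\rceil\}$. We may assume $M\ge1$. We construct $M$ equations; duplicates can be added to reach $J$. Let $(S_{[j]},L_{[j]})$ be the pair $(S,L)$ for $j$ repetitions of the given list. With blocks of order $km$, put
\[
\Delta=\blkdiag(I,\sqrt\eps I,\dots,\sqrt\eps I),\quad A=-\Delta S_{[M]}^*\Delta^{-1},\quad B=\Delta L_{[M]}^*,\quad C_0=[L_{[1]},0,\dots,0].
\]
The matrix $A$ is Hurwitz and has order $Mkm$. The identity $S+S^*=L^*L$ shows that $P=\Delta^2$. It also shows that $\Delta$ is the unique solution $V$ of \eqref{sylv} for $M$ sweeps.

The factor after one sweep is the first block column of $\Delta$. Hence $\|P\|=1$ and the list is an $\eps$-sweep. After more than $M$ sweeps the factor is $[\Delta,0]$, because $VV^*\le P$. Since $A$ is block lower triangular, $C_0e^{At}=[L_{[1]}e^{-S_{[1]}^*t},0]$. The observability Gramian of $(A,C_0)$ is therefore $\blkdiag(I,0)$.

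\emph{Coordinates.} Repeating the list indefinitely gives an orthonormal basis of $L^2$, as noted in Appendix C. Identify an input $u$ with its coordinates $(\xi_0,\xi_1,\dots)$, where $\xi_i\in\C^{km}$. Then $\Phi=[\Delta,0,0,\dots]$. For $u=L_{[j]}e^{S_{[j]}t}\xi$ with $j>M$, the state is $x=[\Delta,0]e^{S_{[j]}t}\xi$. Because $S_{[j]}$ is block upper triangular with trailing block $S_{[j-1]}$,
\[
u-C_0x=[0,L_{[j-1]}]\,e^{S_{[j]}t}\xi=L_{[j-1]}e^{S_{[j-1]}t}\begin{bsmallmatrix}\xi_1\\ \vdots\\ \xi_{j-1}\end{bsmallmatrix}.
\]
By density, the map $u\mapsto u-C_0x$ is the backward shift $\mathcal B(\xi_0,\xi_1,\dots)=(\xi_1,\xi_2,\dots)$.

\emph{The equations.} Let $U_0=e^{2\pi\iu/M}I_m$. For real data and even $m$, take instead a block diagonal matrix of plane rotations through $2\pi/M$. In both cases $U=I_k\otimes U_0$ is unitary, and
\begin{equation}\label{roots}
\sum_{j=0}^{M-1}U^{jb}=0\qquad\text{for }0<|b|<M .
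\end{equation}
For $j=0,\dots,M-1$, take the positive-real equation with
\[
C^{(j)}=qU_0^jC_0,\qquad D^{(j)}=\tfrac12(1+q^2)I-qU_0^j .
\]
Its cost integrand is $(1+q^2)u^*u-2q\re\big(u^*U_0^j(u-C_0x)\big)$. Thus, with $\xi_{-1}=0$,
\[
(\cT^{(j)}\xi)_i=(1+q^2)\xi_i-qU^j\xi_{i+1}-qU^{-j}\xi_{i-1}.
\]
Assumption \ref{ass} holds with $\lambda=(1-q)^2$ and $\Lambda=(1+q)^2$. The condition number is $\kappa$, and $\chi=q/(1-q)^2=(\kappa-1)/4\le\chi_0$. So this is an instance.

For $z\in\C^{km}$, substitution shows that $\xi_i=q^iU^{-ij}z$ solves $\cT^{(j)}\xi=(z,0,0,\dots)$. By Theorem \ref{th:ext}, this determines the first block column of the Hermitian matrix $X^{(j)}$. Its first block row is therefore
\[
\big[\,I,\ \sqrt\eps\,qU^j,\ \sqrt\eps\,q^2U^{2j},\ \dots,\ \sqrt\eps\,q^{M-1}U^{(M-1)j}\,\big].
\]

\emph{No smaller subspace serves the instance.} Suppose that $\dim\mathcal V<Mkm$. Choose a unit vector $w=(w_0,\dots,w_{M-1})$ orthogonal to $\mathcal V$. Keep only the first block of $X^{(j)}w$ and average over $j$. The cross terms vanish by \eqref{roots}, so
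\[
\frac1M\sum_{j=0}^{M-1}\|X^{(j)}w\|^2\ge\|w_0\|^2+\eps\sum_{i=1}^{M-1}q^{2i}\|w_i\|^2\ge\eps\,q^{2(M-1)} .
\]
If $\Ran(\tilde X^{(j)})\subset\mathcal V$, then $w^*\tilde X^{(j)}=0$. Hence, for at least one $j$,
\[
\|X^{(j)}-\tilde X^{(j)}\|\ge\sqrt\eps\,q^{M-1}>\sqrt\eps\,q^{\ell_*-c_0}=\frac{K\eps}{(1-q)^2}=K\eps\frac{\|P\|}\lambda .
\]
The strict inequality uses $M-1<\ell_*-c_0$. Thus $\mathcal V$ does not serve the instance, and $d(J,\eps)\ge Mkm$.\qed

\end{document}
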